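# Federated Methods with Minimal Leakage of the Outer-Level Objective for Convex Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask how much the server in federated convex bilevel optimization must reveal to its clients about its outer-level objective. We show that, in fixed dimension $n\ge4$, reaching accuracy $\epsilon$ with $Q$ passes over the clients' data forces the server to leak $\frac{n-1}{2}\log\frac1\epsilon-\log Q-O(1)$ bits. We propose a method that attains this bound up to a lower-order term, with no smoothness assumption. If the clients are told the solution anyway, the optimal additional leakage is given by the same formula with $n-2$ in place of $n-1$. For high dimensions, we give a second method that uses polynomially many passes and leaks $O(n^{3/2}\log\frac n\epsilon)$ bits.

## I. Introduction

Federated learning (FL) [1], [2] lets a server train a model on data that remain with its clients. When the training loss has many minimizers, the server may select one by an objective of its own.

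Work on privacy in FL mostly protects the clients from the server. However, the server's objective can also be sensitive, since it may encode a proprietary reference model or a preferred site for a facility. This letter studies how well it can be protected from the clients.

### A. Problem and Existing Methods

We consider the bilevel optimization problem
$$\text{minimize } H(x)\quad\text{subject to } x\in X^*:=\operatorname{argmin}_{y\in X}F(y),\tag{P}$$
where $F=\sum_{i=1}^S\sum_{j=1}^{I_i}f^i_j$. The server holds $H$, and client $i$ holds the functions $f^i_j$.

**Assumption 1.**

1. $H:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex, where $n\ge4$ and $\mu\in(0,1/4]$ is known.
2. Each $f^i_j:\mathbb R^n\to\mathbb R$ is convex.
3. $X$ is a publicly known, nonempty, compact convex subset of the unit ball $\mathbb B$.
4. $F$ and $H$ are $1$-Lipschitz on $2\mathbb B$.

The numerical constants only fix the scale. We write $x_H^*$ for the solution of (P), and set $F^*=F(x_H^*)$ and $H^*=H(x_H^*)$.

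Problem (P) is commonly solved by regularization. Solodov [3] gave a descent method, Amini and Yousefian [4] an incremental method, and Ebrahimi et al. [5] federated methods in which the clients hold the outer-level objective. Boontawee, Prangprakhon, and Nimana [6] proposed the federated incremental subgradient method (FISM). In each round, its server broadcasts only a point $x_k$ and a subgradient $\mathcal H_k\in\partial H(x_k)$, and they present this as a way to keep $H$ private.

That protection is not quantified in [6], and it can fail. In their location problem, $H(x)=\frac12\|x-a\|^2$, so the first broadcast reveals $a=x_1-\mathcal H_1$. This leads to our question: *how much of $H$ must any method reveal?*

To make this precise, we allow *protocols* with arbitrary measurable, possibly randomized, messages and local computations. A client accesses $f^i_j$ only by evaluating its value and a fixed subgradient at points known to that client. A protocol uses $Q$ *passes* if it never evaluates any $f^i_j$ more than $Q$ times. One round of FISM is one pass.

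Given $0<\delta\le\epsilon\le1/2$, a protocol is *accurate* if, on every instance and with probability at least $2/3$, the server obtains a point $\hat x\in X$ with
$$F(\hat x)\le F^*+\delta,\qquad H(\hat x)\le H^*+\epsilon.\tag{1}$$
The point $\hat x$ need not be sent to the clients.

Suppose that $H$ is one of $H_1,\dots,H_M$, and that the clients guess its index from their joint *view*, that is, from everything they have seen. The *leakage* of the protocol is
$$\mathcal L:=\log\sup\sum_{v=1}^M\Pr[\text{the guess is }v\mid H=H_v].\tag{2}$$
The supremum is over $X$, the clients' data, the finite families, and the guessing rules. Thus the protocol multiplies the chance of guessing a uniformly drawn objective by at most $2^{\mathcal L}$. This is maximal leakage in the sense of [7].

In many applications the solution is eventually published. In the spirit of [8], we therefore also define the *excess leakage* $\mathcal L^\circ$ by restricting (2) to families with $x^*_{H_1}=\dots=x^*_{H_M}$.

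We know of no earlier study of these quantities for (P). Learner-private optimization [9], [10] hides the minimizer of the oracle's function from an eavesdropper who does not see the oracle's answers. Here the observer is the oracle itself, and the secret is a second objective. Communication bounds do limit leakage, but for sums of nonsmooth convex functions the protocols of Tsitsiklis and Luo [11] and Ghadiri et al. [12, Theorem 1.13] exchange $n^2\log(1/\epsilon)$ bits, up to logarithmic factors.

### B. Contributions

Put
$$\Psi_d:=\Big[\frac{d-1}{2}\log\frac1\epsilon-\log Q\Big]_+ .$$
Our main result is that, in fixed dimension, the optimal leakage is $\Psi_n$ and the optimal excess leakage is $\Psi_{n-1}$, once $Q$ exceeds a constant multiple of $\log(1/\delta)$ (Theorems 7 and 11). The error is $O(1)$ if $Q$ is at least a fixed positive power of $1/\epsilon$, and it is $o(\log\frac1\epsilon)$ if $Q/\log\frac1\epsilon\to\infty$. The upper bounds come from the *federated zooming method* (FZM).

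The constants of FZM grow at least exponentially with $n$. We therefore also give the *federated annealing method* (FAM), which uses polynomially many passes and lowers the factor $n^2$ above to $n^{3/2}$ (Theorem 10).

We build on several known ideas. The exponent $(n-1)/2$ is that of polytope approximation [14], and the ellipsoids in FZM are modeled on the Macbeath-region hierarchies of Arya, da Fonseca, and Mount [15]. Our first lower bound adapts the classical obstruction to single-server private information retrieval [13].

*Notations:* Logarithms are binary, except for $\ln$. The letter $C$ denotes constants that depend only on $n$ and $\mu$, and $\Lambda:=20n^2$. The metric projection onto $X$ is $P_X$. Ellipsoids $E$ are centered at the origin. The *depth* of a point in a convex body $G\subset\mathbb R^d$ is its distance to the boundary.

The *barrier* $\beta$ of $G$ is the convex conjugate of $\theta\mapsto\ln\int_Ge^{\langle\theta,x\rangle}dx$. For $x\in\operatorname{int}G$, put
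$$\|h\|_x^2=\langle\nabla^2\beta(x)h,h\rangle,\qquad D(x)=\{h:\|h\|_x\le1\}.$$
The function $\beta$ is a $d$-self-concordant barrier [16], [17]. Hence [18, Ch. 4], for $x\in\operatorname{int}G$, $y\in G$, and $h\in\mathbb R^d$:

- **(B1)** $x+D(x)\subset G$.
- **(B2)** If $r=\|y-x\|_x<1$, then $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$.
- **(B3)** $|\langle\nabla\beta(x),h\rangle|\le\sqrt d\,\|h\|_x$ and $\langle\nabla\beta(x),y-x\rangle\le d$.
- **(B4)** If $\langle\nabla\beta(x),y-x\rangle\ge0$, then $\|y-x\|_x\le3d$.

## II. Federated Zooming Method

We now present the first method. The server obtains the value and a subgradient of $F$ at a point by broadcasting the point and adding the replies, which costs one pass. The subroutines are supplied by Lemmas 3–5.

> **Algorithm 1. FZM: Federated Zooming Method**
>
> 1. Obtain $K,d,c_1,E_1$ from Lemma 3. Set $x_1=c_1$ and $\Delta_1=\operatorname{diam}X+\epsilon$. Choose $\eta_1,\dots,\eta_N\in(0,1/4]$.
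> 2. For $k=1,\dots,N$, work in affine coordinates in which $c_k+E_k=\mathbb B$, and do the following.
>    - (a) Use Lemma 5 to find a convex body $G_k$ with $\mathbb B\subset G_k\subset K\cap\Lambda\mathbb B\subset(1+\eta_k)G_k$. Let $\beta$ be its barrier.
>    - (b) Privately compute $x_{k+1}=\operatorname{argmin}_{A_k}\beta$, where
>    $$A_k=\{y\in G_k:H(y)\le\min\nolimits_{G_k}H+4\eta_k\Delta_k\}.$$
>    Set $\Delta_{k+1}=6\eta_k\Delta_k$.
>    - (c) If $k<N$, announce a point $c_{k+1}$ of the net $\mathcal N(G_k,\frac{\eta_k}{4d},\frac12)$ of Lemma 4 with $\|x_{k+1}-c_{k+1}\|_{c_{k+1}}\le\frac12$. Set $E_{k+1}=D(c_{k+1})$.
> 3. Return to the original coordinates and output $\hat x=P_Xx_{N+1}$.

**Remark 2.** The points $x_2,\dots,x_{N+1}$ are never sent, so the clients' view depends on $H$ only through $c_2,\dots,c_N$. This lets us bound leakage by counting. If, for fixed data and a fixed random seed, a family of objectives produces at most $L$ views, then at most $L$ indices are guessed correctly. The sum in (2) is then at most $L$.

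The first lemma replaces $X^*$ by a well-rounded convex body.

**Lemma 3.** *With $\mathrm{poly}(n)\log(8/\delta)$ passes that do not depend on $H$, one can specify a convex body $K\subset\operatorname{int}2\mathbb B$ in an affine space of dimension $d\in\{n-1,n\}$, and an ellipsoid $c_1+E_1$ in that space, such that:*

1. *$c_1+E_1\subset K\subset c_1+\Lambda E_1$, and one pass decides membership in $K$;*
2. *$\operatorname{diam}K\le\operatorname{diam}X+\epsilon$, and $K=X^*$ if $d=n$;*
3. *if $x\in K$ and $H(x)\le\min_KH+\epsilon/2$, then $P_Xx$ satisfies (1).*

*Proof.* Put $\rho=\delta/8$. We use the shallow-cut ellipsoid method [19, §3.3]. It keeps an ellipsoid $c+E\subset\mathbb R^d$ containing a convex target set. It tests the $2d$ points $c\pm a_l/(d+1)$, where the $a_l$ are the semi-axis vectors of $E$.

A *cut* at a test point $y$ is a vector $u\ne0$ with $\langle u,x-y\rangle\le0$ on the target. One cut lets the method multiply the volume of the ellipsoid by at most $1-1/\mathrm{poly}(d)$. If instead all test points lie in the target, then so does $c+E/((d+1)\sqrt d)$, which gives the inclusions in part 1.

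First take the target $X^*$. If $y\notin X$, then $y-P_Xy$ is a cut. If $y\in X$, the returned subgradient of $F$ is either a cut or zero, and zero certifies that $y\in X^*$. If all test points are certified at some step, then $F^*$ is known and $K=X^*$ has all the stated properties.

Otherwise, after $\mathrm{poly}(n)\log(1/\rho)$ steps, some semi-axis is shorter than $\rho$. Then $X^*$ lies within distance $\rho$ of a known hyperplane $\Pi$. Find $x_0\in X$ with $F(x_0)\le F^*+\rho$ by the ordinary ellipsoid method, and set
$$K=\{x\in\Pi:\operatorname{dist}(x,X)\le3\rho,\ F(x)\le F(x_0)+3\rho\}.$$
This set contains the ball of radius $2\rho$ in $\Pi$ centered at $P_\Pi x_H^*$. At a point of $\Pi\setminus K$, a subgradient of a violated constraint gives a cut within $\Pi$. A second run, with target $K$, therefore certifies all test points within $\mathrm{poly}(n)\log(1/\rho)$ steps.

Parts 1 and 2 follow. For part 3, note that $\min_KH\le H^*+\rho$ and $\|x-P_Xx\|\le3\rho$. Hence $F(P_Xx)\le F^*+7\rho$ and $H(P_Xx)\le H^*+4\rho+\epsilon/2$. ∎

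From now on we identify the affine hull of $K$ with $\mathbb R^d$, where $d\ge3$. The next lemma counts the possible announcements. Its part 2 is known in terms of Macbeath regions [15]. We give a proof that also yields part 3, which controls the excess leakage.

**Lemma 4.** *Let $G\subset R\mathbb B$ be a convex body in $\mathbb R^d$, and let $\eta\in(0,1]$ and $\kappa\in(0,1/2]$, where $R$ and $\kappa$ depend only on $n$. There is a set $\mathcal N=\mathcal N(G,\eta,\kappa)\subset\operatorname{int}G$ such that:*

1. *every $x\in G$ of depth at least $\eta$ has some $q\in\mathcal N$ with $\max\{\|x-q\|_x,\|x-q\|_q\}\le\kappa$;*
2. *$|\mathcal N|\le C\eta^{-(d-1)/2}$;*
3. *for every $z\in\mathbb R^d$, at most $C\eta^{-(d-2)/2}$ points $q\in\mathcal N$ satisfy $\|z-q\|_q\le\Lambda$.*

*Proof.* Let $\mathcal N$ be a maximal set of points of depth at least $\eta$ whose *cells* $q+\frac\kappa4D(q)$ are pairwise disjoint. If $x$ has depth at least $\eta$, its cell meets the cell of some $q\in\mathcal N$. By (B2) at a common point, the norms $\|\cdot\|_x$ and $\|\cdot\|_q$ agree within a factor $(8/7)^2<2$. The triangle inequality gives part 1.

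Define the measure $\omega(W)=\int_W\sqrt{\det\nabla^2\beta}\,dx$. By (B2), each cell has measure at least $(7\kappa/32)^d\operatorname{vol}\mathbb B$. By (B1) and the concavity of depth, each cell lies at depth at least $\eta/2$. Since $\nabla\beta$ is injective, the Cauchy–Schwarz inequality and a change of variables give
$$\omega(W)^2\le\operatorname{vol}(W)\,\operatorname{vol}(\nabla\beta(W)).\tag{3}$$
We also use the following *shell bound*, a consequence of the monotonicity of surface area. In a convex body contained in a ball of radius $r$, the points of depth at most $t$ have volume at most $Ctr^{d-1}$.

Let $W_s$ be the set of points of $G$ with depth in $[s,2s)$. Then $\operatorname{vol}W_s\le Cs$, and (B3) gives $\|\nabla\beta\|\le d/s$ on $W_s$. By (3), $\omega(W_s)\le Cs^{-(d-1)/2}$. Summing over $s=2^j\eta/2$ with $j\ge0$ proves part 2.

For part 3, suppose that $\|z-q\|_q\le\Lambda$. By (B2), every $x$ in the cell of $q$ satisfies $\|z-x\|_x\le2\Lambda$. Since $D(x)\subset R\mathbb B$, also $\|z-x\|\le2\Lambda R$. Consider
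$$W_{s,r}=\{x\in W_s:\|z-x\|_x\le2\Lambda,\ r\le\|z-x\|<2r\}.$$
The shell bound for $G\cap(z+2r\mathbb B)$ gives $\operatorname{vol}W_{s,r}\le Csr^{d-1}$.

Put $M_0=d+2\sqrt d\,\Lambda$. For $x\in W_{s,r}$, (B3) shows that $\nabla\beta(x)$ belongs to the convex body
$$Y=\{g:\|g\|\le d/s,\ \langle g,y-z\rangle\le M_0\text{ for all }y\in G\}.$$
On the other hand, the vector
$$g'=\nabla\beta(x)+\frac{3M_0}{r}\frac{x-z}{\|x-z\|}$$
satisfies $\langle g',x-z\rangle\ge2M_0$, so $g'\notin Y$. Hence $\nabla\beta(x)$ has depth at most $3M_0/r$ in $Y$. The shell bound gives $\operatorname{vol}\nabla\beta(W_{s,r})\le Cr^{-1}s^{-(d-1)}$.

By (3), $\omega(W_{s,r})\le C(r/s)^{(d-2)/2}$. Summing over the same $s$ as before and over $r=2^{1-l}\Lambda R$ with $l\ge0$ proves part 3. ∎

The same nets let the server learn a convex body from membership tests.

**Lemma 5.** *Let $\Gamma$ be a convex body with $\mathbb B\subset\Gamma\subset\Lambda\mathbb B$, and let $\eta\in(0,1]$. With $C\eta^{-(d-1)/2}$ membership tests, one can find a convex body $G$ with $\mathbb B\subset G\subset\Gamma\subset(1+\eta)G$.*

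*Proof.* Suppose that $\mathbb B\subset G\subset\Gamma\subset(1+a)G$ with $0<a\le\Lambda$. Initially we take $G=\mathbb B$ and $a=\Lambda$. Set
$$O=(1+a)G,\qquad b=\frac{a}{2(2+a)},\qquad\kappa=\frac1{5+2\Lambda}.$$
Test all points of $\mathcal N=\mathcal N(O,b,\kappa)$, and let $G'=\operatorname{conv}(G\cup(\mathcal N\cap\Gamma))$.

Fix a direction $u$, and let $y$ maximize $\langle u,\cdot\rangle$ on $\Gamma$. The point $y'=(1-b)y$ has depth at least $b$ in $O$. Hence some $q\in\mathcal N$ has $\|q-y'\|_{y'}\le\kappa$. By (B1), both $q$ and $2y'-q$ lie in
$$(1-\kappa)y'+\kappa O\subset\big(1-b+\kappa(a+b)\big)\Gamma\subset\Gamma.$$
Therefore $q\in G'$, and
$$\langle u,q\rangle=2\langle u,y'\rangle-\langle u,2y'-q\rangle\ge(1-2b)\langle u,y\rangle.$$
As $u$ was arbitrary, $\Gamma\subset(1-2b)^{-1}G'=(1+a/2)G'$.

We have halved $a$ with $Ca^{-(d-1)/2}$ tests. Repeating until $a\le\eta$ and summing the geometric series completes the proof. ∎

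The following lemma is the key step. Although the server does not know the minimizer, each announced ellipsoid locates it up to the same factor $\Lambda$.

**Lemma 6.** *Let $z$ minimize $H$ on $K$. FZM is well defined, and for $k\le N$,*
$$c_k+E_k\subset K,\qquad x_k\in c_k+\tfrac12E_k,\qquad z\in c_k+\Lambda E_k.\tag{4}$$
*Moreover, $x_k\in K$ and $H(x_k)\le H(z)+\Delta_k$ for $k\le N+1$.*

*Proof.* Lemma 3 gives the claims for $k=1$. Assume them for some $k\le N$, use the coordinates of stage $k$, and drop the index from $G_k,A_k,\eta_k,\Delta_k$. Then $z\in(1+\eta)G$ and $x_k\in\frac12\mathbb B$.

Put $z_t=(1-t)z+tx_k$. For $2\eta\le t\le1$,
$$z_t+(t/2-\eta)\mathbb B\subset\big((1-t)(1+\eta)+t-\eta\big)G\subset G.$$
Thus $z_{2\eta}\in G$, and $z_{4\eta}$ has depth at least $\eta$ in $G$. By convexity, $H(z_t)\le H(z)+t\Delta$. Since $G\subset K$, we obtain
$$H(z)\le\min\nolimits_GH\le H(z)+2\eta\Delta.$$
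Consequently $z_{2\eta},z_{4\eta}\in A$, and $H\le H(z)+6\eta\Delta$ on $A$. As $A$ meets $\operatorname{int}G$, the point $x'=x_{k+1}$ exists and satisfies the last claim.

The optimality of $x'$ and (B4) give $\|y-x'\|_{x'}\le3d$ for all $y\in A$. Since $z=2z_{2\eta}-z_{4\eta}$, it follows that
$$\|z-x'\|_{x'}\le9d.$$
By (B1), the point $w=x'-(z_{4\eta}-x')/(3d)$ lies in $G$. Hence
$$x'=\frac{3d\,w+z_{4\eta}}{3d+1}$$
has depth at least $\eta/(4d)$, and Lemma 4 provides the point $q=c_{k+1}$ required in step (c).

The first two claims of (4) for $k+1$ follow from (B1) and the choice of $q$. Finally, (B2) gives $\|z-q\|_q\le18d+\frac12\le\Lambda$. ∎

We can now prove the main upper bound.

**Theorem 7.** *Let Assumption 1 hold. There is a constant $C$ with the following property. Let $Q\ge C\log(8/\delta)$, and put*
$$\ell=\log(8/\epsilon),\qquad\mathcal E=1+\frac{\ell}{\log(Q/\ell)}.$$

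1. *Some deterministic accurate protocol with $Q$ passes has $\mathcal L\le\Psi_n+C\mathcal E$.*
2. *Some deterministic accurate protocol with $Q$ passes has $\mathcal L^\circ\le\Psi_{n-1}+C\mathcal E$.*

*Proof.* Put $p=(d-1)/2$. By Lemmas 3 and 5, FZM uses at most
$$C_0\Big(\log(8/\delta)+\sum_{k=1}^N\eta_k^{-p}\Big)$$
passes, where $C_0$ depends only on $n$. By Lemmas 3 and 6, it is accurate if $\Delta_{N+1}\le\epsilon/2$. Set
$$\eta=(6C_0/Q)^{1/p},\qquad\eta_0=(6C_0\ell/Q)^{1/p},\qquad\lambda=\frac{\epsilon}{12\eta\Delta_1}.$$
For $C$ large, $\eta\le\eta_0\le1/24$. Since $\Delta_1\le3$, we have $\lambda\ge\epsilon/8$.

If $\lambda\ge1$, take $N=1$ and $\eta_1=\eta$. Otherwise take
$$N-1=\Big\lceil\frac{\log\lambda}{\log(6\eta_0)}\Big\rceil,\qquad\eta_k=\tfrac16\lambda^{1/(N-1)}\ \ (k<N),\qquad\eta_N=\eta.$$
In both cases $\Delta_{N+1}\le\epsilon/2$. Moreover, $N-1\le\ell$ and $\eta_k\ge\eta_0$ for $k<N$, so at most $Q/2$ passes are used.

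For $C$ large, $\log\frac1{6\eta_0}\ge\frac1{2p}\log(Q/\ell)$. Hence $N\le C\mathcal E$, and
$$\sum_{k<N}\log\frac1{\eta_k}\le\Big[\log\frac{\Delta_1}{\epsilon}-\frac{2\log Q}{d-1}\Big]_++C\mathcal E.\tag{5}$$

*Part 1.* Given the data and the earlier announcements, $c_{k+1}$ has at most $C\eta_k^{-p}$ possible values, by Lemma 4. By (5), the logarithm of the number of views is at most $\Psi_d+C\mathcal E$. Remark 2 now gives part 1.

*Part 2.* If Lemma 3 returns $d=n-1$, the preceding bound suffices. Suppose that it returns $d=n$, so that $K=X^*$.

We first run FZM with $N=1$ and $\eta_1=\eta$, which reveals nothing. This gives $x_2\in X^*$ with $H(x_2)\le H^*+18\eta$. By strong convexity,
$$\|x_2-x_H^*\|\le r:=6\sqrt{\eta/\mu}\le CQ^{-1/(n-1)}.$$
The server announces a point $w\in(r/\sqrt n)\mathbb Z^n$ nearest to $x_2$. Since $\|w-x_H^*\|\le2r$, there are at most $C$ possibilities for $w$ once $x_H^*$ is fixed.

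Now replace $X$ by $X\cap(w+2r\mathbb B)$, which changes none of $x_H^*$, $F^*$, and $H^*$. Run FZM again from the start with the schedule above. This time $\Delta_1\le4r+\epsilon$, and the two runs together use at most $Q$ passes.

If the second run has $d=n-1$, the count in part 1 again suffices. If it has $d=n$, then $z=x_H^*$ in Lemma 6. By (4) and Lemma 4(3), each $c_{k+1}$ then has at most $C\eta_k^{-(n-2)/2}$ possible values, given $x_H^*$ and the earlier announcements. By (5), the logarithm of the number of views is at most
$$\frac{n-2}{2}\Big[\log\frac1\epsilon-\frac{3\log Q}{n-1}\Big]_++C\mathcal E.$$
This is at most $\Psi_{n-1}+C\mathcal E$, because $3(n-2)\ge2(n-1)$ for $n\ge4$. ∎

**Remark 8.** Part 1 does not use strong convexity. For every $\tau>0$, it gives leakage $(\frac{n-1}2+\tau)\log\frac1\epsilon+O(1)$ with $O_{n,\tau}(\log\frac1\delta)$ passes. This is about half the number of bits needed to specify a point of $\mathbb B$ to precision $\epsilon$. At the other extreme, $N=1$ gives $\mathcal L=0$ with $O_n(\epsilon^{-(n-1)/2}+\log\frac1\delta)$ passes.

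## III. Federated Annealing Method

We next remove the exponential dependence on $n$, at the cost of a larger leakage. The method combines the interior-point view of simulated annealing [20]–[22] with proximal path following [23], and it rounds each step before announcing it. Interior-point methods were used to save communication in linear programming in [12, Theorem 1.10].

Let $K$ be given by Lemma 3, and let $\beta$ be its barrier. Let $p_\theta$ be the probability density on $K$ proportional to $e^{\langle\theta,x\rangle}$, with mean $m_\theta$ and covariance $\Sigma_\theta$. Then $\nabla\beta(m_\theta)=\theta$ and $\nabla^2\beta(m_\theta)=\Sigma_\theta^{-1}$. In this section we write
$$|u|_\theta^2=\langle\Sigma_\theta u,u\rangle,\qquad\|h\|_\theta^2=\langle\Sigma_\theta^{-1}h,h\rangle.$$
By (B3), $|\theta|_\theta\le\sqrt d$. The conjugate of $\beta$ is self-concordant [16]. Hence, for $r=|w|_\theta<1$,
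$$\begin{gathered}(1-r)^2\Sigma_\theta\preceq\Sigma_{\theta+w}\preceq(1-r)^{-2}\Sigma_\theta,\\ \|m_{\theta+w}-m_\theta-\Sigma_\theta w\|_\theta\le\frac{r^2}{1-r}.\end{gathered}\tag{6}$$

We use the following standard result on log-concave sampling [20], [24]; see also [25, Theorems 1.6 and 1.7]. If $\mathbb B\subset K\subset\Lambda\mathbb B$, one can sample within total variation $\tau$ of $p_\theta$ using $\mathrm{poly}(n,\log(2+\|\theta\|),1/\tau)$ membership tests.

Put $\alpha=1/100$. The standardized marginals of a log-concave law have uniformly bounded fourth moments. By Chebyshev's inequality, a budget of the same form therefore gives, with probability at least $1-\tau$, estimates satisfying
$$\|\hat m-m_\theta\|_\theta\le\alpha^2,\qquad(1-\alpha)\Sigma_\theta\preceq\hat\Sigma\preceq(1+\alpha)\Sigma_\theta.\tag{7}$$
We write $|\cdot|_\wedge$ and $\|\cdot\|_\wedge$ for the two norms with $\hat\Sigma$ in place of $\Sigma_\theta$. The function $H$ is restricted to the affine hull of $K$.

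> **Algorithm 2. FAM: Federated Annealing Method**
>
> 1. Set $\theta_1=0$ and $t_k=\frac\alpha2(1+\alpha/\sqrt d)^{k-1}$. Let $N$ be the least integer with $t_{N+1}\ge4d/\epsilon$.
> 2. For $k=1,\dots,N$, do the following.
>    - (a) Compute the estimates $\hat m,\hat\Sigma$ at $\theta_k$ by sampling.
>    - (b) Privately compute
>    $$x_{k+1}=\operatorname{argmin}_y\big\{t_{k+1}H(y)+\langle\theta_k,y\rangle+\tfrac12\|y-\hat m\|_\wedge^2\big\}$$
>    and $w=\hat\Sigma^{-1}(x_{k+1}-\hat m)$.
>    - (c) In the norm $|\cdot|_\wedge$, take an $(\alpha/10)$-net of the ball of radius $4.5\alpha$ that depends only on $\hat\Sigma$ and has at most $91^d$ points. Announce a net point $\hat w$ nearest to $w$, and set $\theta_{k+1}=\theta_k+\hat w$.
> 3. Output $\hat x=P_Xx_{N+1}$.

**Lemma 9.** *Put $x_1=m_0$. If (7) holds at all stages before $k$, there is $u_k\in-t_k\partial H(x_k)$ with*
$$\|x_k-m_{\theta_k}\|_{\theta_k}\le\alpha,\qquad|u_k-\theta_k|_{\theta_k}\le\alpha.$$

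*Proof.* For $k=1$, every $g\in\partial H(m_0)$ has $|g|_0\le2$, because $\|g\|\le1$ and $K\subset2\mathbb B$. So $u_1=-t_1g$ works.

Assume the claim for $k$. Drop the index $k$ and use primes for $k+1$. The vector $\tilde u=(t'/t)u$ belongs to $-t'\partial H(x)$ and satisfies
$$|\tilde u-\theta|_\theta\le\alpha+\frac{\alpha}{\sqrt d}(\sqrt d+\alpha)\le2.01\alpha.$$
The proximal map of $t'H$ in the norm $\|\cdot\|_\wedge$ sends $x-\hat\Sigma\tilde u$ to $x$, and sends $\hat m-\hat\Sigma\theta$ to $x'$. This map is nonexpansive. By (7), the estimated norms are within a factor $1.01$ of the exact ones. Therefore
$$|w|_\wedge=\|x'-\hat m\|_\wedge\le2\|x-\hat m\|_\wedge+|\tilde u-\theta|_\wedge\le4.5\alpha.$$
It follows that $|w|_\theta,|\hat w|_\theta\le5\alpha$ and $|w-\hat w|_\theta\le\alpha/8$.

By the optimality of $x'$, the vector $u'=\theta+w$ belongs to $-t'\partial H(x')$, and $u'-\theta'=w-\hat w$. Moreover,
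$$x'-m_{\theta'}=(\hat m-m_\theta)+(\hat\Sigma-\Sigma_\theta)w+\Sigma_\theta(w-\hat w)-(m_{\theta'}-m_\theta-\Sigma_\theta\hat w).$$
By (6) and (7),
$$\|x'-m_{\theta'}\|_\theta\le\alpha^2+5\alpha^2+\alpha/8+27\alpha^2\le\alpha/2.$$
Passing to the norms at $\theta'$ costs a factor of at most $1/0.95$, which proves both bounds. ∎

**Theorem 10.** *Under Assumption 1, FAM is accurate with $\mathrm{poly}(n,\log\frac1\delta)$ passes, and*
$$\mathcal L=O\big(n^{3/2}\log(n/\epsilon)\big)$$
*with an absolute constant.*

*Proof.* We have $N=O(\sqrt d\log(d/\epsilon))$. For fixed data and a fixed sampling seed, there are at most $91^{dN}$ views. Remark 2 gives the leakage bound.

As long as (7) holds, (6) gives $|\theta_k|_0\le\sum_{j<k}5\alpha\,(0.95)^{1-j}\le2^k$. By (B4) at $m_0$, the oscillation of $\langle\theta_k,\cdot\rangle$ on $K$ is then at most $6d\,2^k$. Thus $\|\theta_k\|\le3d\,2^k$ in coordinates where $c_1+E_1=\mathbb B$.

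A polynomial budget per stage therefore ensures (7) with failure probability at most $1/(3N)$. We abort if this budget is exceeded or $\hat\Sigma$ is singular. With probability at least $2/3$, all stages succeed.

In that event, let $x,u,\theta,t$ be the quantities with index $N+1$, and let $z$ minimize $H$ on $K$. Lemma 9 and (B1) give $x\in K$. Lemma 9 and (6) give $\|m_u-x\|_\theta\le3\alpha$. Using (B3) at $m_u$, we obtain
$$t(H(x)-H(z))\le\langle u,z-m_u\rangle+\langle u,m_u-x\rangle\le d+3\alpha(\sqrt d+\alpha)\le2d.$$
Hence $H(x)\le H(z)+\epsilon/2$, and Lemma 3 completes the proof. ∎

## IV. Lower Bounds

We now show that Theorem 7 is sharp. As in the location problem of [6], the server's secret will be an anchor point.

**Theorem 11.** *Under Assumption 1, every accurate protocol with $Q$ passes satisfies*
$$\mathcal L\ge\frac{n-1}{2}\log\frac1{200\epsilon}-\log(4Q),\qquad\mathcal L^\circ\ge\frac{n-2}{2}\log\frac1{200\epsilon}-\log(4Q).$$
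*The second bound is witnessed by an inner-level problem with a unique minimizer.*

*Proof.* We may assume that $200\epsilon<1$. Take $X=\mathbb B$ and $f^1_1=F$, and let all other components vanish. Evaluations return the subgradient of least norm, so they depend only on $F$ near the evaluated point.

For the first bound, put $d=n$, $x=y$, and $\phi=0$. For the second, put $d=n-1$ and $x=(y,t)\in\mathbb R^d\times\mathbb R$. In that case $\phi(t)\ge0$ is a convex $1$-Lipschitz function, chosen below, that vanishes only at a point $\sigma\in(0,\sqrt\epsilon)$.

Let $V$ be a maximal set of unit vectors of $\mathbb R^d\subset\mathbb R^n$ with mutual distances greater than $r=\sqrt{200\epsilon}$. The balls of radius $r$ around these vectors cover the unit sphere of $\mathbb R^d$. By the monotonicity of surface area, each covers a fraction at most $r^{d-1}$ of it. Hence $|V|\ge(200\epsilon)^{-(d-1)/2}$.

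For $v\in V$, define
$$H_v(x)=\tfrac18\|x-2v\|^2,\qquad F^0=\max\{\|y\|-1,\phi\},$$
$$F^v=\max\{F^0,\tfrac12(\langle v,y\rangle-1+10\epsilon)\}.$$
These functions satisfy Assumption 1, and both $F^0$ and $F^v$ have minimum $0$ on $X$.

If $F^v(x)\ne F^0(x)$, then $\langle v,y\rangle\ge1-10\epsilon$ and $\|y\|\le1+10\epsilon$. Thus $F^v=F^0$ outside the closed set
$$Z_v=\{x:\|y-v\|^2\le50\epsilon\}.$$
The sets $Z_v$ are pairwise disjoint.

Some minimizer of $F^0$ has $\|x\|=1$ and $\langle v,y\rangle\ge1-\epsilon$, so $8H^*\le1+4\epsilon$ for the pair $(H_v,F^0)$. An output satisfying (1) for this pair therefore has
$$(2-\langle v,\hat y\rangle)^2\le1+12\epsilon,\quad\text{and so}\quad\langle v,\hat y\rangle\ge1-6\epsilon.$$
In contrast, an output satisfying (1) for $(H_v,F^v)$ has $\langle v,\hat y\rangle\le1-8\epsilon$.

Run the protocol on both pairs with the same seed. With probability at least $1/3$, both runs succeed, and their outputs then differ. The runs coincide unless some evaluation falls in $Z_v$. Hence
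$$\Pr[\text{the run on }(H_v,F^0)\text{ evaluates }F^0\text{ in }Z_v]\ge1/3.\tag{8}$$

Let client 1 pick one of its at most $Q$ evaluation points of $f^1_1$ uniformly at random, and guess $v$ if that point lies in $Z_v$. By (8), the sum in (2) is at least $|V|/(3Q)$. This proves the first bound.

For the second bound, we choose $\phi$ so that the protocol cannot tell whether the inner-level minimizer is unique. For irrational $\sigma$, let $J_l$ be the closed dyadic interval of length $2^{-l}$ containing $\sigma$, and set
$$\phi_\sigma(t)=\sup_{l\ge1}2^{-l}\operatorname{dist}(t,J_l).$$
Restricting the supremum to $l\le L$ gives a *truncation*. As $\sigma$ and $L$ vary, there are only countably many truncations. Near any $t\ne\sigma$, the function $\phi_\sigma$ equals all its sufficiently long truncations.

Fix $v$ and the seed. Run the protocol on $(H_v,F^0)$ with each truncation in place of $\phi$, and let $T$ be the countable set of last coordinates of all evaluation points. Suppose that the run with $\phi_\sigma$ evaluates a point with $t=\sigma$. Up to the first such evaluation, it coincides with the run for a sufficiently long truncation. Hence $\sigma\in T$.

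By Fubini's theorem, we can thus choose $\sigma$ so that, for every $v\in V$, almost surely no evaluation has $t=\sigma$. Take $\phi=\phi_\sigma$, and for $\tau\in(0,1]$ put
$$F_\tau=\max\{F^0,\tau\|y\|\}.$$
Its unique minimizer is $(0,\sigma)$, so all the objectives $H_v$ have the same solution.

At every point with $t\ne\sigma$ we have $F^0>0$, so $F_\tau=F^0$ nearby once $\tau$ is small. A run has finitely many evaluations. The probability that the runs on $(H_v,F_\tau)$ and $(H_v,F^0)$ coincide therefore tends to $1$ as $\tau\to0$.

Since $V$ is finite, there is one $\tau$ for which (8) holds for all $v$, with $F_\tau$ in place of $F^0$ and $1/4$ in place of $1/3$. The same guessing rule gives $\mathcal L^\circ\ge\log(|V|/(4Q))$. ∎

**Remark 12.** Perfect hiding requires $Q\ge\frac14(200\epsilon)^{-(n-1)/2}$. This matches Remark 8 in fixed dimension when $\delta=\epsilon$, and it is exponential in $n$ at any fixed accuracy $\epsilon<1/200$. The bound applies to every accurate modification of FISM, including those that add noise or dummy broadcasts, or never send a subgradient of $H$.

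## V. Concluding Remarks

In this letter, we determined how much of its outer-level objective a federated server has to reveal in fixed dimension. With few passes, each bit of outer-level accuracy costs about $(n-1)/2$ bits of leakage, or $(n-2)/2$ bits beyond the solution itself. Up to the error term in Theorem 7, doubling the number of passes saves one bit.

Two quantitative questions remain open. We do not know whether $C\mathcal E$ can be replaced by a constant when $Q$ is polylogarithmic in $1/\epsilon$. With polynomially many passes in high dimension, Theorems 10 and 11 leave a gap of about $\sqrt n$.

Finally, our model does not charge for the server's computation, and it excludes cryptographic schemes in which clients evaluate their losses at encrypted points. The excess leakage is measured relative to the exact solution, so publishing the approximate output $\hat x$ could reveal more.
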